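\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Exact conditions for uniqueness in controlled forward equations with a continuous driver, and applications to insider control}
\author{Claude}
\date{Autonomous unpublished manuscript}
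\maketitle

\begin{abstract}
Models of insider control use the \emph{forward integral} in order to dispense with the semimartingale assumption. We find exactly when such models determine their state. Let $Z$ be any real continuous process, adapted to any filtration. Consider adapted solutions of scalar forward equations driven by $Z$, with continuous controls and coefficients that are $C^1$ in the state. We prove that the solutions of all these equations are determined by their initial values if and only if $Z$ is a semimartingale for a positive time after every stopping time. They can neither split nor merge if and only if $Z$ is a semimartingale.

At the other extreme, $Z$ is a semimartingale on no nontrivial stochastic interval if and only if every continuous adapted process starting at $0$ is the forward integral of a continuous adapted process. In that case every equation whose noise coefficient has a nonvanishing state derivative has solutions uniformly close to any continuous adapted process. We show that this happens for Brownian motion enlarged by a random variable which has a Donsker delta functional and is arbitrarily close to $B(T_0)$.
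\end{abstract}

\section{Introduction}

This paper is about a question which comes before any maximum principle for an insider: \emph{for which information flows does the state equation determine the state?}

Draouil and \O ksendal \cite{DO} consider a controller who observes a Brownian motion $B$, with filtration $\{\mathcal F_t\}$, and also knows an $\mathcal F_{T_0}$-measurable random variable $Y$, where $T_0>T$. In the absence of jumps their system is
\begin{equation}\label{insider}
dX(t)=b(t,X(t),u(t),Y)\,dt+\sigma(t,X(t),u(t),Y)\,d^-B(t),\qquad 0\le t\le T.
\end{equation}
The forward integral $d^-B$ is used because $B$ need not be a semimartingale for the insider. Assuming that $Y$ has a Donsker delta functional, they look for a solution $x(t,Y)$, where $x(t,y)$ solves an It\^o equation for each $y$, and they optimise its performance. If \eqref{insider} has other adapted solutions, then the performance of a control is not determined by the model.

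We study this for an arbitrary continuous noise and an arbitrary information flow. Let $\mathbb H=\{\cH_t\}_{0\le t\le T}$ satisfy the usual conditions, and let $Z$ be a real continuous adapted process, kept constant after $T$. Adaptedness, stopping times and semimartingales refer to $\mathbb H$, and stopping times take values in $[0,T]$. Put
\begin{equation}
I_\varepsilon(v)(t)=\int_0^t v(s)\frac{Z(s+\varepsilon)-Z(s)}{\varepsilon}\,ds .
\end{equation}
Following Russo and Vallois \cite{RV1,RV3}, $v$ is \emph{forward integrable} if $I_\varepsilon(v)$ converges uniformly in probability (ucp) as $\varepsilon\downarrow0$. The limit is written $I(v)=\int_0^\cdot v\,d^-Z$. Consider
\begin{equation}\label{sde}
X(t)=X(0)+\int_0^t b(s,X(s))\,ds+\int_0^t\sigma(s,X(s))\,d^-Z(s).
\end{equation}
We call the random fields $b,\sigma$ \emph{regular} if they are adapted for each $x$, and $b,\sigma,b_x,\sigma_x$ are continuous in $(t,x)$. A \emph{solution} is a continuous adapted $X$ such that $\sigma(\cdot,X)$ is forward integrable and \eqref{sde} holds. This covers \eqref{insider} with $C^1$ coefficients and a continuous adapted control. The basic example is the wealth equation
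\begin{equation}\label{lin}
dX(t)=u(t)X(t)\,d^-Z(t).
\end{equation}

\begin{definition}
For stopping times $S\le S'$, we say that $Z$ is a \emph{semimartingale on $[S,S']$} if $Z^{S'}-Z^S$ is a semimartingale, where $Z^S(t)=Z(t\wedge S)$.
\begin{itemize}
\item $Z$ is a \emph{semimartingale to the right} if for every $S$ it is a semimartingale on some $[S,S']$ with $S'>S$ on $\{S<T\}$.
\item $Z$ is \emph{nowhere a semimartingale} if it is a semimartingale on $[S,S']$ only when $S=S'$ a.s.
\end{itemize}
\end{definition}

We prove three equivalences.
\begin{enumerate}
\item Equation \eqref{sde} has at most one solution for each initial value, for all regular coefficients, if and only if $Z$ is a semimartingale to the right (Theorem \ref{split}).
\item Solutions can neither split nor merge, for all regular coefficients, if and only if $Z$ is a semimartingale (Theorem \ref{merge}).
\item The forward integral maps the continuous adapted integrands \emph{onto} the continuous adapted processes starting at $0$ if and only if $Z$ is nowhere a semimartingale. Then every regular equation with $\sigma_x\ne0$ has solutions uniformly close to any continuous adapted process (Theorem \ref{dense}).
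\end{enumerate}
In the first two it is enough to test \eqref{lin} with continuous $|u|\le1$. Thus, as long as all continuous controls and all adapted solutions are admitted, the forward integral gives uniqueness only where it is locally an It\^o integral. The existence of a Donsker delta functional does not prevent the third case (Theorem \ref{donsker}). We treat one continuous noise and no jumps. For a single fixed equation, we do not classify the filtrations that lie between cases 1 and 3.

Several earlier results derive the semimartingale property from the \emph{existence} or boundedness of integrals. The model is the Bichteler--Dellacherie theorem, whose version for forward integrals is \cite[Proposition 1.2]{RV1}. For criteria in terms of utility see \cite{BO,AI,LZ}. These results say nothing about an equation in which the integral does exist.

\emph{Uniqueness} beyond semimartingales has been proved by restricting the class of solutions, or by building a chain rule into their definition \cite{RV2,CR}. Ye and Shi \cite{YS} recently pointed out that the parametrisation of \cite{DO} gives only existence, and they address uniqueness by a flow transformation. By Theorem \ref{donsker}, for a general $Y$ with a Donsker delta functional such a result has to restrict the class of solutions.

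Representations of a \emph{terminal value} as an integral go back to Dudley \cite{D}; see \cite{MSV} for fractional Brownian motion. Theorem \ref{dense} prescribes the whole path and identifies all continuous drivers for which this is possible. A related degeneracy, for controls which act on a fully known rough signal, appears in \cite{DFG}.

Our proofs borrow three ideas. A process which is not a semimartingale offers gains from very small positions \cite{DS,BSV}. Stopping times can be combined by convexity \cite{BS}. Errors can be removed by successive corrections on finer and finer scales, as in Nash's iteration \cite{N}. The main difficulty is that a forward integral requires control of \emph{every} scale $\varepsilon$, with adapted corrections and with no structure on $Z$. This is done in Lemmas \ref{block} and \ref{approx}.

The paper is organised as follows.
\begin{itemize}
\item Section 2 studies the conditional variation of a process at a given scale.
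\item Section 3 constructs a small trade which earns one unit.
\item Sections 4 and 5 give the necessary and sufficient conditions for uniqueness and for density of solutions.
\item Section 6 contains the applications to insider control.
\item The Appendix collects the background on forward integrals, semimartingales and Hida distributions.
\end{itemize}

\section{The conditional variation}

Let $\cC$ be the space of continuous adapted processes. Its subspaces $\cC_0$, $\cV$ and $\cD$ consist of the processes that start at $0$, have finite variation, and are forward integrable, respectively. We write
\[
\|X\|=\sup_{t\le T}|X(t)|,\qquad d(X)=\EE[1\wedge\|X\|],\qquad d_*(v)=\sup_{\varepsilon>0}d(I_\varepsilon(v)).
\]
Then $d$ is subadditive and metrises ucp convergence. The modulus of continuity of $X$ is $\osc_X$. If $f$ has finite variation, $I(f)$ is the Riemann--Stieltjes integral, and we also denote it by $I_0(f)$. A superscript, as in $I^W_\varepsilon$, indicates a driver other than $Z$.

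In this section $W\in\cC$ satisfies $|W|\le K$ for a constant $K$. For $\delta,L>0$ put
\[
a_\delta(s)=\frac1\delta\EE[W(s+\delta)-W(s)\mid\cH_s],\qquad A_\delta(t)=\int_0^t|a_\delta(s)|\,ds,
\]
\[
\tau=\inf\{t:A_\delta(t)\ge L\}\wedge T,
\]
using the optional version of $a_\delta$. We call $A_\delta$ the \emph{conditional variation} at scale $\delta$.

\begin{lemma}\label{fluct}
For progressive $\theta$ with $|\theta|\le1$, let
\[
N(\theta)=\sup_{t\le\tau}\Big|I^W_\delta(\theta)(t)-\int_0^t\theta(s)a_\delta(s)\,ds\Big|.
\]
Then $\EE[N(\theta)^2]\le4(K^2+2KL)$.
\end{lemma}

\dproof
Put $\Delta(s)=W(s+\delta)-W(s)$ and $m(s)=\one_{\{s<\tau\}}\theta(s)(\Delta(s)-\delta a_\delta(s))$. Then $m(s)$ is $\cH_{(s+\delta)\wedge T}$-measurable and $\EE[m(s)|\cH_s]=0$. In the identity
\[
\frac1\delta\int_0^t m(s)\,ds=\frac1\delta\int_0^\delta\ \sum_{k\ge0:\,h+k\delta\le t}m(h+k\delta)\,dh,
\]
the partial sums form a martingale for each $h$. The inequalities of Jensen and Doob give
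\[
\EE[N(\theta)^2]\le\frac4\delta\int_0^T\EE[m(s)^2]\,ds\le\frac4\delta\,\EE\int_0^\tau\Delta(s)^2\,ds.
\]
Now $\Delta(s)^2=W(s+\delta)^2-W(s)^2-2W(s)\Delta(s)$. The integral of the first difference over $[0,\tau]$ telescopes and is at most $\delta K^2$. Moreover
\[
\Big|\EE\int_0^\tau W\Delta\,ds\Big|=\delta\,\Big|\EE\int_0^\tau Wa_\delta\,ds\Big|\le\delta KL .
\]
This proves the estimate.
\fproof

For the rest of the section, let $E$ be an event with the following property:
\begin{equation}\label{hyp}
\text{if $\rho$ is a stopping time and $W^\rho$ is a semimartingale, then $\rho<T$ a.s. on $E$.}
\end{equation}
The next proof adapts the convexity argument of \cite[Lemma 4.2]{BS}.

\begin{lemma}\label{blow}
For every $L$ we have $\PP(E\cap\{A_\delta(T)<L\})\to0$ as $\delta\downarrow0$.
\end{lemma}

\dproof
Suppose that $\delta_k\downarrow0$ and that the events $E_k=E\cap\{A_{\delta_k}(T)<L\}$ have probability at least $c>0$. Let $\tau_k$ be the time $\tau$ belonging to $\delta_k$, so that $\tau_k=T$ on $E_k$. By Mazur's lemma there are finite convex combinations $\xi_n=\sum_{k\ge n}\lambda^n_k\one_{E_k}$ which converge a.s. The limit has mean at least $c$. So for some $\kappa\in(0,1)$ and $n_0$, the event
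\[
F=\{\xi_n\ge\kappa\text{ for all }n\ge n_0\}\subset E
\]
has positive probability. Put
\[
G_n=\sum_k\lambda_k^n\one_{[0,\tau_k]},\qquad \rho=\inf_{n\ge n_0}\inf\{t:G_n(t)<\kappa\}\wedge T.
\]
Then $\rho$ is a stopping time, and $\rho=T$ on $F$. Each $G_n$ is nonincreasing and left-continuous, so $G_n\ge\kappa$ on $[0,\rho]$ for $n\ge n_0$.

Let $H$ be an elementary predictable process with $|H|\le1$, and put $f_{n,k}=H\one_{[0,\rho\wedge\tau_k]}/G_n$, with value $0$ after $\rho$. These processes are bounded by $1/\kappa$, and their total variations are bounded by a constant depending only on $H$ and $\kappa$. By Lemma \ref{basic}(ii), for $k\ge n\ge n_0$,
\[
\EE[I^W_0(f_{n,k})(T)]\le\EE\int_0^{\tau_k}f_{n,k}\,a_{\delta_k}\,ds+C\,\EE[\osc_W(\delta_k)]\le\frac L\kappa+C\,\EE[\osc_W(\delta_n)].
\]
Since $\sum_k\lambda^n_kf_{n,k}=H\one_{[0,\rho]}$, averaging and letting $n\to\infty$ gives $\EE\int_0^TH\,dW^\rho\le L/\kappa$. By Theorem \ref{semi}(i), $W^\rho$ is a semimartingale. This contradicts \eqref{hyp}.
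\fproof

We now trade in the direction of $a_\delta$, after smoothing the position over a time $\delta$. A second smoothing, at any scale $\varepsilon$, commutes with the first. It therefore produces just another adapted position at scale $\delta$, whose gain is again controlled by $A_\delta$.

\begin{lemma}\label{block}
For every $\gamma>0$ there are $w\in\cV$ and $\Theta\in\cC$, with $\|w\|\le\gamma$ and $0\le\Theta\le1$, such that each of the events
\begin{equation}\label{three}
E\cap\{\Theta(T)<1\},\qquad\{\|I^W_0(w)-\Theta\|>\gamma\},\qquad\{\|I^W_\varepsilon(w)\|>1+\gamma\}\quad(\varepsilon>0)
\end{equation}
has probability at most $\gamma$.
\end{lemma}

\dproof
For bounded $f$, extended by $0$ to negative times, put $M_\delta f(t)=\delta^{-1}\int_{t-\delta}^tf(s)\,ds$. We have
\[
I_0^W(M_\delta f)(t)=\frac1\delta\int_0^tf(s)\big[W((s+\delta)\wedge t)-W(s)\big]ds.
\]
This is Fubini's theorem for smooth $W$, and follows in general by uniform approximation. Hence
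\begin{equation}\label{move}
\|I^W_\delta(f)-I_0^W(M_\delta f)\|\le2K\|f\|.
\end{equation}
Since $M_\varepsilon M_\delta=M_\delta M_\varepsilon$, two applications of \eqref{move} give
\begin{equation}\label{swap}
\|I^W_\varepsilon(M_\delta f)-I^W_\delta(M_\varepsilon f)\|\le4K\|f\|\qquad\text{for all }\varepsilon,\delta>0.
\end{equation}
Put
\[
\theta=\operatorname{sign}(a_\delta)\one_{[0,\tau]},\qquad w=M_\delta\theta/L,\qquad\Theta=A_\delta^\tau/L.
\]
Then $w\in\cV$ and $\|w\|\le1/L$. By \eqref{move},
\begin{equation}\label{e1}
L\|I_0^W(w)-\Theta\|\le2K+N(\theta).
\end{equation}
The process $M_\varepsilon\theta$ is progressive and bounded by $1$. So $|I^W_\delta(M_\varepsilon\theta)|\le L+N(M_\varepsilon\theta)$ on $[0,\tau]$, and this integral changes by at most $2K$ on $[\tau,\tau+\delta]$. After $\tau+\delta$ we have $w=0$, and $I_\varepsilon^W(w)$ is constant. Therefore \eqref{swap} gives
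\begin{equation}\label{e2}
L\|I^W_\varepsilon(w)\|\le L+6K+N(M_\varepsilon\theta).
\end{equation}
The bound in Lemma \ref{fluct} does not depend on $\delta$ or $\varepsilon$. By \eqref{e1}, \eqref{e2} and Chebyshev's inequality, a large $L\ge1/\gamma$ takes care of the last two events in \eqref{three} for all $\delta$ and $\varepsilon$. A small $\delta$ then takes care of the first, by Lemma \ref{blow}.
\fproof

\section{The general construction of a small trade}

We return to the process $Z$, which need not be bounded.

\begin{definition}
Let $S\le S'$ be stopping times and $E$ an event. We say that $Z$ is \emph{singular on $([S,S'],E)$} if every stopping time $\rho\in[S,S']$ such that $Z$ is a semimartingale on $[S,\rho]$ satisfies $\rho<S'$ a.s. on $E$.
\end{definition}

\begin{proposition}\label{trade}
Let $Z$ be singular on $([S,S'],E)$, let $\rho_k$ be stopping times with $S\le\rho_k\uparrow S'$, and let $0<\eta<1$. There is an index $k$ such that, for all sufficiently small $h>0$, some $v\in\cV$ has the following properties:
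\begin{enumerate}
\item[(i)] $\|v\|\le\eta$, and $v=0$ outside $(S+h,\rho_k+h)$;
\item[(ii)] $-\eta\le I(v)\le1+\eta$;
\item[(iii)] $\PP(E\cap\{I(v)(T)<1-\eta\})\le\eta$;
\item[(iv)] $\PP(\|I_\varepsilon(v)\|>2)\le\eta$ for every $\varepsilon>0$.
\end{enumerate}
\end{proposition}

Except in the proof of Theorem \ref{merge}, we use this with $\rho_k=S'$ for all $k$.

\medskip
\dproof
\emph{Step 1: localisation.} Let $\gamma=\eta/4$, and choose $K\ge1$ such that $\Omega_K=\{2\|Z\|<K\}$ has probability at least $1-\gamma/2$. Let $\rho'$ be the first time at which $|Z^{S'}-Z^S|=K$, or $T$ if there is none. Let $W$ be $Z^{S'}-Z^S$ stopped at $\rho'$.

If $W^\rho$ is a semimartingale, then $Z$ is a semimartingale on $[S,S\vee(\rho\wedge\rho'\wedge S')]$, and so $\rho\wedge\rho'<S'$ on $E$. Thus \eqref{hyp} holds for $E\cap\Omega_K$. Take $w,\Theta$ from Lemma \ref{block} with parameter $\gamma/(2K+1)$, and put $\bar w=w\one_{(S,S']}$. On $\Omega_K$ we have $I_0(\bar w)=I_0^W(w)$ and, by Lemma \ref{basic}(iii), $\|I_\varepsilon(\bar w)-I^W_\varepsilon(w)\|\le2K\|w\|$. Hence each of the events
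\[
E\cap\{\Theta(T)<1\},\qquad\{\|I_0(\bar w)-\Theta\|>\gamma\},\qquad\{\|I_\varepsilon(\bar w)\|>1+\gamma\}
\]
has probability at most $\gamma$.

\emph{Step 2: continuous entry and exit.} As $k\to\infty$, $I_0(\bar w)^{\rho_k}\to I_0(\bar w)$ uniformly. Fix $k$ such that the difference exceeds $\gamma/2$ in norm with probability at most $\gamma/2$. Put
\[
v_1(t)=w(t)\min\{1,\ (t-S-h)^+/h,\ (\rho_k+h-t)^+/h\}.
\]
Then $v_1\in\cV$ satisfies (i). The difference $v_1-w\one_{(S,\rho_k]}$ is a sum of two functions, supported in $[S,S+2h]$ and $[\rho_k,\rho_k+h]$, whose variations are pathwise bounded uniformly in $h$. By Lemma \ref{basic}(ii),
\[
\sup_{\varepsilon\ge0}\|I_\varepsilon(v_1)-I_\varepsilon(\bar w)^{\rho_k}\|\to0\quad\text{a.s. as }h\downarrow0.
\]
So for all small $h$ and all $\varepsilon>0$,
\begin{equation}\label{v1}
\PP(\|I(v_1)-\Theta\|>2\gamma)\le2\gamma,\qquad\PP(\|I_\varepsilon(v_1)\|>2)\le2\gamma.
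\end{equation}

\emph{Step 3: a stop on the gain.} Put
\[
G=I(v_1),\qquad m(t)=\max_{s\le t}\operatorname{dist}(G(s),[0,1]),\qquad \chi=1\wedge(2-2m/\eta)^+,
\]
and $v=\chi v_1\in\cV$. Integration by parts gives
\[
I(v)(t)=\chi(t)G(t)+\int_0^tG\,d(-\chi).
\]
This is an average of values $G(s)$ with $m(s)\le\eta$, which proves (ii). On $\{\|G-\Theta\|\le2\gamma\}$ we have $m\le\eta/2$, so $v=v_1$. Hence (iii) and (iv) follow from Step 1 and \eqref{v1}.
\fproof

\section{Necessary and sufficient conditions for uniqueness}

We first record what It\^o calculus gives. Let $X,X'$ solve \eqref{sde} with the same regular coefficients, and put $D=X-X'$. Then
\[
D=D(0)+\int_0^\cdot\beta D\,ds+I(uD),
\]
where $\beta=\int_0^1b_x(\cdot,X'+\lambda D)\,d\lambda$ and $u=\int_0^1\sigma_x(\cdot,X'+\lambda D)\,d\lambda$ belong to $\cC$. If $Z$ is a semimartingale on $[S,S']$, this is a linear It\^o equation there, by Lemma \ref{basic}(iii). Hence
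\begin{equation}\label{expo}
D(t)=D(S)\,\mathcal E(t),\qquad S\le t\le S',
\end{equation}
where $\mathcal E>0$ is the stochastic exponential of $\int\one_{(S,S']}\beta\,dt+\int u\,d(Z^{S'}-Z^S)$.

\begin{theorem}[No splitting]\label{split}
The following are equivalent:
\begin{enumerate}
\item[(a)] $Z$ is a semimartingale to the right.
\item[(b)] For all regular coefficients, two solutions of \eqref{sde} with the same initial value coincide.
\item[(c)] For every $u\in\cC$ with $|u|\le1$, the only solution of \eqref{lin} with $X(0)=0$ is $X=0$.
\end{enumerate}
\end{theorem}

\dproof
Assume (a), and let $S=\inf\{t:D(t)\ne0\}\wedge T$. Then $D(S)=0$. By \eqref{expo}, $D=0$ on an interval $[S,S']$ with $S'>S$ on $\{S<T\}$. So $S=T$ a.s., which is (b). Clearly (b) implies (c).

Now suppose that (a) fails at the stopping time $S$. We construct a counterexample to (c).

Let $\mathcal R$ be the family of stopping times $\rho\ge S$ such that $Z$ is a semimartingale on $[S,\rho]$. Choose $\rho_j\in\mathcal R$ such that $\bigcup_j\{\rho_j>S\}$ is the essential union of the events $\{\rho>S\}$, $\rho\in\mathcal R$. Let $F_j\in\cH_S$ be the event that $j$ is the first index with $\rho_j>S$. Put $\bar\rho=\rho_j$ on $F_j$, and $\bar\rho=S$ outside $\bigcup_jF_j$. Then
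\[
Z^{\bar\rho}-Z^S=\sum_j\one_{F_j}(Z^{\rho_j}-Z^S)
\]
is a semimartingale by Theorem \ref{semi}(iii). Since (a) fails at $S$, the event $E=\{\bar\rho=S<T\}\in\cH_S$ has positive probability. Every $\rho\in\mathcal R$ equals $S$ on $E$. So $Z$ is singular on $([S,(S+h)\wedge T],E)$ for every $h>0$.

Let $h_1=1$. Given $h_n$, apply Proposition \ref{trade} on $[S,(S+h_n/2)\wedge T]$, with $\eta=4^{-n}$ and some $h=h_{n+1}\le h_n/2$. This gives $v_n$, which vanishes outside $(S+h_{n+1},S+h_n)$. We make trade $n$ only if all the trades which precede it in time have succeeded. That is, we put
\[
G_n=E\cap\bigcap_{k>n}\{I(v_k)(T)\ge3/4\},\qquad w_n=2^{-n}\one_{G_n}v_n .
\]
The event $G_n$ is known at time $(S+h_{n+1})\wedge T$, so $w_n\in\cV$. The $G_n$ increase, and $\PP(E\setminus G_n)\to0$ by (iii). By (iv), $d_*(w_n)\le2^{1-n}+4^{-n}$. Lemma \ref{basic}(iv) shows that $v=\sum_nw_n\in\cD$ and
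\[
X:=I(v)=\sum_nI(w_n).
\]
On $G_n$, for $S+h_{n+1}\le t\le(S+h_n)\wedge T$, the terms with index less than $n$ vanish. By (ii),
\[
X(t)\ge\frac34\sum_{k>n}2^{-k}-\frac14\,2^{-n}=2^{-n-1}.
\]
In particular $X$ is not the zero process. Moreover $w_n=u_nX$, where $u_n=w_n/(X\vee2^{-n-1})\in\cC$ and $\|u_n\|\le2\cdot4^{-n}$. So $u=\sum_nu_n$ belongs to $\cC$, $|u|\le1$, and $X=I(uX)$.
\fproof

\begin{theorem}[No splitting and no merging]\label{merge}
The following are equivalent:
\begin{enumerate}
\item[(a)] $Z$ is a semimartingale.
\item[(b)] For all regular coefficients and any two solutions of \eqref{sde}, almost surely the two paths either coincide or never meet.
\item[(c)] For every $u\in\cC$ with $|u|\le1$ and every solution of \eqref{lin}, almost surely the path is either identically zero or never zero.
\end{enumerate}
If $Z$ is a semimartingale to the right but not a semimartingale, then for some $u\in\cC$ with $|u|\le1$, equation \eqref{lin} has a solution with $X(0)=1$ and $\PP(X(T)=0)>0$.
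\end{theorem}

\dproof
By \eqref{expo}, (a) implies (b), and (b) implies (c). By Theorem \ref{split}, (c) implies that $Z$ is a semimartingale to the right. So it suffices to prove the last assertion.

\emph{Step 1: the first singular time.} Call a stopping time $\rho$ \emph{good} if $Z^\rho$ is a semimartingale. The maximum of two good times is good. Let $S$ be the essential supremum of the good times. Choose good $\rho_k\uparrow S$ such that $\bigcup_k\{\rho_k=S\}$ is the essential union of the events $\{\rho=S\}$, $\rho$ good. Let $E$ be its complement. Then every good time is less than $S$ on $E$.

Since $Z$ is a semimartingale to the right, there is a good time which exceeds $\rho_k$ on $\{\rho_k<T\}$. Hence $\rho_k=T$ on $\{\rho_k=S\}$. If $E$ were null, we would get $\PP(\rho_k=T)\to1$, and $Z$ would be a semimartingale by Theorem \ref{semi}(iii). So $\PP(E)>0$.

For any stopping time $R$, the process $Z$ is singular on $([R,R\vee S],E\cap\{R<S\})$. Indeed, let $Z$ be a semimartingale on $[R,\rho]$. The time which equals $\rho\vee\rho_k$ on $\{R\le\rho_k\}$ and $\rho_k$ elsewhere is good. So $\rho<S$ on $E\cap\{R\le\rho_k\}$, and these events cover $E\cap\{R<S\}$.

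\emph{Step 2: infinitely many trades before $S$.} Put $\eta_n=8^{-n}\PP(E)$ and $R_1=0$, so that $R_1<S$ on $E$. Given $R_n$, apply Proposition \ref{trade} on $([R_n,R_n\vee S],E\cap\{R_n<S\})$, with the times $R_n\vee\rho_k$ and $\eta=\eta_n$. Call the trade $v_n$, and put $R_{n+1}=((R_n\vee\rho_k)+h)\wedge T$. We take $h$ so small that
\[
\PP(E\cap\{R_n<S\le R_{n+1}\})\le\eta_n .
\]
Then $v_n$ vanishes outside $(R_n,R_{n+1}]$. The event
\[
E'=E\cap\bigcap_n\{R_{n+1}<S,\ I(v_n)(T)\ge7/8\}
\]
has probability at least $\PP(E)-2\sum_n\eta_n>0$.

\emph{Step 3: losing a fixed fraction in each trade.} Define $x_1=1$ and
\[
c_n=x_n\one_{\{x_n\le(2/3)^{n-1}\}},\qquad w_n=-\tfrac12c_nv_n,\qquad x_{n+1}=x_n+I(w_n)(T).
\]
Each $x_n$ is $\cH_{R_n}$-measurable, and it is positive by (ii). So $w_n\in\cV$, and $d_*(w_n)\le(2/3)^{n-1}+\eta_n$. By Lemma \ref{basic}(iv), $v=\sum_nw_n\in\cD$.

Put $X=1+I(v)$. On $[R_n,R_{n+1}]$ we have $X=x_n-\frac12c_nI(v_n)$. Hence $w_n=u_nX$ with
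\[
u_n=-\one_{\{c_n>0\}}\frac{v_n}{2-I(v_n)}\in\cC,\qquad\|u_n\|\le\tfrac87\eta_n .
\]
Thus $X$ solves \eqref{lin} with $u=\sum_nu_n\in\cC$ and $|u|\le1$. On $E'$, induction gives $c_n=x_n$ and $x_{n+1}\le\frac23x_n$. So $X(T)=\lim_nx_n=0$ on $E'$.
\fproof

\section{A necessary and sufficient condition for density of solutions}

In the next two results, $Z$ is nowhere a semimartingale. We fix $\ell\in\cC$ with $0\le\ell\le1$ such that $\{t:\ell(t)>0\}$ is a.s. dense in $[0,T]$.

\begin{lemma}\label{approx}
For every $A\in\cC_0$ and $\eta>0$ there is $w\in\cV\cap\cC_0$ with
\[
|w|\le\ell,\qquad d(I(w)-A)\le\eta,\qquad d_*(w)\le d(A)+\eta .
\]
\end{lemma}

The last bound involves only the size of $A$, and not its variation. This is what makes an iteration possible.

\medskip
\dproof
The process $\min_{s\le t}(\ell(s)+t-s)$ belongs to $\cV$, lies between $0$ and $\ell$, and has the same zeros as $\ell$. So we may assume that $\ell\in\cV$.

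\emph{Step 1: one interval.} We claim that for $0\le p<q\le T$ and $0<\gamma<1$ there is $v\in\cV$, vanishing outside $(p,q)$, with
\begin{equation}\label{unit}
|v|\le\gamma\ell,\qquad\PP(|I(v)(T)-1|>\gamma)\le\gamma,\qquad\PP(\|I_\varepsilon(v)\|>2)\le\gamma\quad(\varepsilon\ge0).
\end{equation}
Put $\chi(t)=\min\{\ell(t),(t-p)^+,(q-t)^+\}$, and for $\kappa>0$ let
\[
S=\inf\{t:\chi(t)\ge3\kappa\}\wedge T,\qquad S'=\inf\{t\ge S:\chi(t)\le2\kappa\}\wedge T .
\]
Since $\|\chi\|>0$ a.s., we can fix $\kappa$ so that $E=\{S<S'\}$ has probability at least $1-\gamma/4$. By assumption $Z$ is singular on $([S,S'],E)$.

Apply Proposition \ref{trade} with parameter $\min\{\gamma\kappa,\gamma/4\}$. Take $h$ so small that, with probability at least $1-\gamma/2$, the event $E$ occurs and $\chi\ge\kappa$ on $[S,(S'+h)\wedge T]$. Truncate the resulting process at $\pm\gamma\chi$. The truncated process belongs to $\cV$, and it is unchanged on the event just described. This proves \eqref{unit}.

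\emph{Step 2: later intervals use finer scales.} Let $0<\gamma<1$. Choose $m\ge2$ with $\PP(\osc_A(T/m)>\gamma)\le\gamma$, and put $t_i=iT/m$ and $\gamma'=\gamma/m$. For $1\le i<m$, let $c_i$ be $A(t_i)-A(t_{i-1})$ truncated at $\pm\gamma$. Let $v_i$ be given by Step 1 on $(t_i,t_{i+1})$, with a parameter $\gamma_i\le\gamma'$, and put $w_i=c_iv_i\in\cV$.

Starting from $\varepsilon_0=\infty$, we choose $\gamma_1,\varepsilon_1,\gamma_2,\varepsilon_2,\dots$ in this order, with $0<\varepsilon_i<\varepsilon_{i-1}$, so that
\begin{align}
d(I_\varepsilon(w_i))&\le\gamma'\qquad\text{for }\varepsilon\ge\varepsilon_{i-1},\label{coarse}\\
d(I_\varepsilon(w_i)-I(w_i))&\le\gamma'\qquad\text{for }\varepsilon<\varepsilon_i.\label{fine}
\end{align}
This is possible by Lemma \ref{basic}(i) and (ii). In addition, \eqref{unit} gives $d(I_\varepsilon(w_i))\le3\gamma$ for all $\varepsilon$.

Put $w=\sum_iw_i$. The terms live on disjoint intervals, so $|w|\le\ell$. Outside an event of probability $3\gamma$ we have $\osc_A(T/m)\le\gamma$, and also $|I(v_i)(T)-1|\le\gamma'$ and $\|I(v_i)\|\le2$ for all $i$. Then, for $t\in[t_i,t_{i+1}]$ with $i\ge1$,
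\[
|I(w)(t)-A(t_{i-1})|\le m\gamma\gamma'+2\gamma\le3\gamma,\qquad|A(t)-A(t_{i-1})|\le2\gamma.
\]
On $[0,t_1]$ we have $I(w)=0$ and $|A|\le\gamma$. Hence $d(I(w)-A)\le8\gamma$.

Finally put $\varepsilon_m=0$ and $w_m=0$. Given $\varepsilon>0$, take $i\le m$ with $\varepsilon_i\le\varepsilon<\varepsilon_{i-1}$, and write
\[
I_\varepsilon(w)=I(w)^{t_i}+\sum_{j<i}\big(I_\varepsilon(w_j)-I(w_j)\big)+I_\varepsilon(w_i)+\sum_{j>i}I_\varepsilon(w_j).
\]
By \eqref{fine} and \eqref{coarse}, $d(I_\varepsilon(w))\le d(I(w))+m\gamma'+3\gamma\le d(A)+12\gamma$. Take $\gamma\le\eta/12$.
\fproof

\begin{proposition}\label{fixed}
Let $\mathcal K=\{w\in\cC_0:|w|\le\ell\}$, and let $\Phi:\mathcal K\to\cC_0$ be any ucp-continuous map. Then $I(w)=\Phi(w)$ for some $w\in\mathcal K\cap\cD$.
\end{proposition}

\dproof
We construct $w^n\in\cV\cap\cC_0$ with $|w^n|\le(1-2^{-n})\ell$, starting from $w^0=0$. Put $R_n=\Phi(w^n)-I(w^n)$. Given $w^n$, choose $0<\kappa_n\le2^{-n-1}$ such that
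\[
d\big(\Phi(w^n+v)-\Phi(w^n)\big)\le2^{-n}\quad\text{for all }v\in\cC_0\text{ with }|v|\le\kappa_n\ell .
\]
Let $v_n$ be given by Lemma \ref{approx} for the bound $\kappa_n\ell$, the target $R_n$ and $\eta=2^{-n}$. Put $w^{n+1}=w^n+v_n$. Then
\[
R_{n+1}=\big[\Phi(w^{n+1})-\Phi(w^n)\big]+\big[R_n-I(v_n)\big],
\]
so $d(R_{n+1})\le2^{1-n}$. Consequently $d_*(v_n)\le d(R_n)+2^{-n}$ is summable. By Lemma \ref{basic}(iv), $w=\sum_nv_n$ belongs to $\mathcal K\cap\cD$, and
\[
I(w)=\lim_nI(w^n)=\lim_n\big(\Phi(w^n)-R_n\big)=\Phi(w).
\]
\fproof

\begin{theorem}[Density of solutions]\label{dense}
For any $Z\in\cC$ the following are equivalent:
\begin{enumerate}
\item[(a)] $Z$ is nowhere a semimartingale.
\item[(b)] Every $A\in\cC_0$ equals $I(v)$ for some $v\in\cD$.
\item[(c)] Let $b,\sigma$ be regular. Assume either that $\sigma_x$ never vanishes, or that $\sigma=\sigma(x)$ is deterministic and constant on no interval. Then for every $\Xi\in\cC$ and $\eta>0$, equation \eqref{sde} has a solution with $X(0)=\Xi(0)$ and $\|X-\Xi\|\le\eta$ a.s.
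\item[(d)] The solutions of $dX=X\,d^-Z$, $X(0)=1$, are ucp-dense in $1+\cC_0$.
\end{enumerate}
In this case one can take $\|v\|\le\eta$ in (b), for any given $\eta>0$.
\end{theorem}

\dproof
We may assume $\eta\le1$. Proposition \ref{fixed} with $\ell=\eta$ and $\Phi\equiv A$ shows that (a) implies (b), with $\|v\|\le\eta$.

\emph{(a) implies (c).} We use the integrand as the unknown, so we first invert $\sigma$ near $\Xi$. Let $r(t)\in[0,\eta]$ be the solution of
\[
r=\eta\wedge\min_{|y|\le r}|\sigma_x(t,\Xi(t)+y)| .
\]
The right side is continuous in $(t,r)$ and nonincreasing in $r$. So $r(t)$ exists, is unique, and defines an element of $\cC$. It is positive exactly when $\sigma_x(t,\Xi(t))\ne0$.

Put $\ell=r^2$. Since $|\sigma_x(t,\cdot)|\ge r(t)$ within distance $r(t)$ of $\Xi(t)$, for each $w\in\mathcal K$ there is a unique $X^w(t)$ with
\[
|X^w(t)-\Xi(t)|\le r(t),\qquad\sigma(t,X^w(t))=\sigma(t,\Xi(t))+w(t).
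\]
The process $X^w$ is adapted, starts at $\Xi(0)$, and is continuous by uniqueness and compactness. From $|X^w-X^{w'}|\le2r$ and $r|X^w-X^{w'}|\le|w-w'|$ we get
\begin{equation}\label{holder}
\|X^w-X^{w'}\|^2\le2\|w-w'\|.
\end{equation}

Suppose first that
\begin{equation}\label{star}
\sigma(\cdot,\Xi)\in\cV,\quad\text{and a.s. }\sigma_x(t,\Xi(t))\ne0\text{ for a dense set of }t.
\end{equation}
By \eqref{holder}, the map
\[
\Phi(w)=X^w-\Xi(0)-\int_0^\cdot b(s,X^w(s))\,ds-I(\sigma(\cdot,\Xi))
\]
is ucp-continuous from $\mathcal K$ to $\cC_0$. Proposition \ref{fixed} gives $w\in\mathcal K\cap\cD$ with $I(w)=\Phi(w)$. This says exactly that $X^w$ solves \eqref{sde}, and $\|X^w-\Xi\|\le\eta$.

It remains to approximate a general $\Xi$, within an arbitrarily small deterministic distance, by a process with the same initial value which satisfies \eqref{star}.

If $\sigma_x$ never vanishes, then $\ell>0$. Lemma \ref{smooth} gives $w\in\mathcal K$ with $\sigma(\cdot,\Xi)+w\in\cV$, and $X^w$ is the required process.

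In the other case, Lemma \ref{smooth} allows us to assume $\Xi\in\cV$. For a fixed interval, the events that $\Xi(t)+ct$ is constant on it are disjoint for different $c$. So there are arbitrarily small $c$ such that a.s. $\Xi(t)+ct$ is constant on no rational interval. This process satisfies \eqref{star}, because $\sigma$ is $C^1$ and $\sigma'$ vanishes identically on no interval.

\emph{The converses.} Clearly (c) implies (d). Let $Z$ be a semimartingale on $[S,S']$. We show that each of (b) and (d) forces $S=S'$.

Under (b), take a deterministic $A\in\cC_0$ which is H\"older continuous of order $3/4$ and nowhere differentiable, such as a Weierstrass function. By Lemma \ref{basic}(iii), $A^{S'}-A^S$ is a continuous semimartingale. Its quadratic variation is zero, so it has finite variation. Hence $S=S'$.

Under (d), by \eqref{expo} all solutions satisfy $X(S')=X(S)\mathcal E(S')$ with the same $\mathcal E$. This relation passes to ucp limits, so it holds for the processes $1$ and $1+t$. The first gives $\mathcal E(S')=1$, and then the second gives $S=S'$.
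\fproof

\section{Applications}

\subsection{An insider with a Donsker delta functional}

Let $B$ be the Brownian motion on the white noise space, and let $\mathbb H$ be the usual augmentation of $\mathcal F_t\vee\sigma(Y)$. As in \cite[Definition 2.1]{DO}, a \emph{Donsker delta functional} of $Y$ is a continuous map $\delta_Y$ from $\RR$ into the Hida space $(\mathcal S)^*$ such that $\int g(y)\delta_Y(y)\,dy=g(Y)$ whenever the integral converges.

If $Y$ has an ordinary conditional density given $\mathcal F_T$, then $B$ is a semimartingale on $[0,T]$ by Jacod's theorem \cite{J}, and solutions are unique. This is the case for $Y=B(T_0)$, the example of \cite{PK}. The existence of $\delta_Y$, which is the assumption of \cite[Section 3]{DO}, is much weaker. To simplify notation we take $T=1$ and $T_0=2$.

\begin{theorem}\label{donsker}
For every $\eta>0$ there is an $\mathcal F_2$-measurable $Y$ with $|Y-B(2)|\le\eta$ which has a Donsker delta functional, and for which $B$ is nowhere an $\mathbb H$-semimartingale on $[0,1]$.
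\end{theorem}

\dproof
\emph{Step 1: construction of $Y$.} Let $\psi_n$, $n\ge1$, be the $L^2$-normalised Haar functions of mean zero on $[0,1]$. For $2^j\le n<2^{j+1}$, $\psi_n$ lives on a dyadic interval $J_n$ of length $2^{-j}$, whose halves are $J_{2n}$ and $J_{2n+1}$. Put
\[
e_n=\psi_{2n}+i\psi_{2n+1},\qquad\zeta_n=\int_0^1e_n\,dB=|\zeta_n|e^{2\pi iU_n},\qquad U_n\in\RR/\mathbb Z .
\]
The $\zeta_n$ are independent, identically distributed and rotation invariant.

Let $V_1=U_1$. Let $V_n\in\RR/\mathbb Z$ be the a.s. unique point nearest to $V_{n-1}$ with $4^{n-1}V_n=U_n$. It lies within $\frac12\,4^{1-n}$ of $V_{n-1}$. So $V=\lim_nV_n$ exists, and $4^{n-1}V$ lies within $1/6$ of $U_n$. Therefore
\begin{equation}\label{cone}
\tilde\zeta_n:=e^{-2\pi i4^{n-1}V}\zeta_n\quad\text{satisfies}\quad\operatorname{Re}\tilde\zeta_n\ge|\zeta_n|/2 .
\end{equation}
For $a\in\RR/\mathbb Z$, multiply every $\zeta_n$ by $e^{2\pi i4^{n-1}a}$. This preserves the law of the sequence, changes $V$ into $V+a$, and leaves every $\tilde\zeta_n$ unchanged. Hence $V$ is uniform and independent of $(\tilde\zeta_n)$.

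Let $Y$ be the unique point of $[B(2),B(2)+\eta)$ with $Y/\eta=V$ modulo $1$. Then $V$ is $\cH_0$-measurable.

\emph{Step 2: $B$ is nowhere a semimartingale.} Fix rationals $p<q$ in $[0,1]$, and put
\[
f_j=2^{-(j+1)/2}\sum_n\operatorname{Re}\big(e^{-2\pi i4^{n-1}V}e_n\big),
\]
where the sum is over $2^j\le n<2^{j+1}$ with $J_n\subset[p,q]$. This is an $\cH_0$-measurable step function with $|f_j|\le1$. By \eqref{cone} and the law of large numbers, its elementary integral satisfies
\[
\int_0^1f_j\,dB\ge2^{-(j+3)/2}\sum_n|\zeta_n|\to\infty\quad\text{in probability}.
\]
If $B$ is a semimartingale on $[S,S']$, the integrals of $f_j$ against $B^{S'}-B^S$ are bounded in probability. So $\{S\le p,\ q\le S'\}$ is null for all rational $p<q$, and $S=S'$.

\emph{Step 3: the Donsker delta functional.} For a real Schwartz function $\varphi$, put $\varphi_n=\int\varphi e_n\,dt$. Let $\varphi^\perp$ be the component of $\varphi$ orthogonal to all $\psi_m$, $m\ge2$. A Haar coefficient of level $j$ is at most $2^{-3j/2}\sup|\varphi'|$ in modulus. So
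\[
\nu(\varphi)=|\varphi|_{L^2}+\sum_n|\varphi_n|
\]
is a continuous norm on the Schwartz space. Define
\begin{align*}
\Lambda_y(\varphi)&=\langle\omega,\varphi^\perp\rangle+\sum_n\operatorname{Re}\big(\overline{\varphi_n}\,e^{2\pi i4^{n-1}y/\eta}\,\tilde\zeta_n\big),\\
G_y(\varphi)&=\eta^{-1}\,\EE\Big[\one_{\{y-\eta<B(2)\le y\}}\exp\big(\Lambda_y(\varphi)-\tfrac12|\varphi|_{L^2}^2\big)\Big].
\end{align*}
Then $\Lambda_y(\varphi)$ is linear in $\varphi$ and a.s. continuous in $y$, and $\Lambda_Y(\varphi)=\langle\omega,\varphi\rangle$. Also
\[
|\Lambda_y(\varphi)|\le\Gamma:=|\langle\omega,\varphi^\perp\rangle|+\sum_n|\varphi_n||\zeta_n| .
\]
Here $\Gamma$ is a combination, of total weight at most $\nu(\varphi)$, of variables with uniformly Gaussian tails. Jensen's inequality gives $\EE[e^{\lambda\Gamma}]\le Ce^{C\lambda^2\nu(\varphi)^2}$ for $\lambda\ge0$.

By dominated convergence, $G_y(\varphi)$ is continuous in $y$, and $z\mapsto G_y(z\varphi+\tilde\varphi)$ has an entire extension for every real Schwartz function $\tilde\varphi$. By the Cauchy--Schwarz inequality,
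\[
|G_y(z\varphi)|\le C\,\PP(y-\eta<B(2)\le y)^{1/2}\,e^{C|z|^2\nu(\varphi)^2},\qquad z\in\mathbb C .
\]
By Theorem \ref{hida}, $G_y$ is the $\mathsf S$-transform of an element $\delta_Y(y)\in(\mathcal S)^*$ which depends continuously on $y$. The same bound shows that $\int g(y)\delta_Y(y)\,dy$ converges at least for all $g$ of polynomial growth.

The pair $(B(2),\langle\omega,\varphi^\perp\rangle)$ is independent of $(\zeta_n)$. So $V$ is independent of this pair and $(\tilde\zeta_n)$ taken together. Integrate over the value $a\in[0,1)$ of $V$, and sum over the possible values $y=\eta(a+k)$, $k\in\mathbb Z$, of $Y$. For measurable $g\ge0$ this gives
\[
\EE\big[g(Y)\exp\big(\langle\omega,\varphi\rangle-\tfrac12|\varphi|^2_{L^2}\big)\big]=\int_\RR g(y)G_y(\varphi)\,dy .
\]
Applying this to $g^\pm$, we see that $\int g(y)\delta_Y(y)\,dy$, whenever it converges, has the same $\mathsf S$-transform as $g(Y)$.
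\fproof

\subsection{The performance functional and the It\^o formula}

Here $B$ is nowhere an $\mathbb H$-semimartingale and $Y$ is $\cH_0$-measurable, as in Theorem \ref{donsker}. Then the state equation places no restriction on the performance.

\begin{coro}
In \eqref{insider}, let $b,\sigma,b_x,\sigma_x$ be continuous deterministic functions, with $\sigma_x\ne0$ everywhere. Let $f,g$ be bounded and continuous, and put
\[
J(u,X)=\EE\Big[\int_0^Tf(t,X(t),u(t),Y)\,dt+g(X(T),Y)\Big].
\]
For every control $u\in\cC$ and every $x_0\in\RR$, the supremum of $J(u,X)$ over the solutions with $X(0)=x_0$ equals
\[
\EE\Big[\int_0^T\sup_xf(t,x,u(t),Y)\,dt+\sup_xg(x,Y)\Big].
\]
The same holds with infima in place of suprema.
\end{coro}

\dproof
By Theorem \ref{dense}(c) and bounded convergence, we may take the supremum over all $X\in x_0+\cC_0$. Enumerate the rationals. Let $\xi(t)$ and $\xi_T$ be the first ones at which $f(t,\cdot,u(t),Y)$ and $g(\cdot,Y)$, respectively, are within $\eta$ of their suprema. Then $\xi$ is progressive and $\xi_T$ is $\cH_0$-measurable.

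Truncation and the averages $M_\delta$ approximate $\xi$ in $dt\otimes d\PP$-measure by elements of $\cC$. We modify these on short intervals near $0$ and $T$, so that they start at $x_0$ and end at $\xi_T$. Bounded convergence and $\eta\downarrow0$ give the formula. For infima, replace $f,g$ by $-f,-g$.
\fproof

Theorem \ref{dense} also applies to the insider's wealth equation $dX=\Pi X(b_0\,dt+\sigma_0\,d^-B)$ with $\Pi,b_0,\sigma_0\in\cC$. If $\Pi\sigma_0$ never vanishes, it has solutions uniformly close to any continuous adapted process, including processes that become negative. The exponential solution is thus a selection, which has to be added to the model.

The It\^o formula quoted in the Appendix of \cite{DO} and in \cite[Theorem 2.1]{YS} also needs a further hypothesis. For $X=\int v\,d^-B$ it asserts that
\[
X(t)^2=2\int_0^tXv\,d^-B+\int_0^tv^2\,ds .
\]
By Theorem \ref{dense} there is $w\in\cD$ with $\|w\|\le1/2$ and $I(w)=-B$. For $v=1+w$ we get $X=0$, while the right side is at least $t/4$. The Russo--Vallois formula, which uses the actual quadratic variation of $X$, is not affected.

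\subsection{Other information flows and drivers}

\emph{Looking ahead.} Let $\cH_t=\mathcal F_{t+\delta}$ with $\delta>0$. If $q-p\le\delta$, the signs of the increments of $B$ along a partition of $[p,q]$ form an elementary predictable process. Since $B$ has infinite variation, the argument of Step 2 above shows that $B$ is nowhere a semimartingale.

\emph{Fractional Brownian motion.} Let $Z$ have Hurst index $H\ne1/2$. On every interval its quadratic variation is infinite if $H<1/2$. If $H>1/2$ it is zero, while the total variation is infinite. So $Z$ is nowhere a semimartingale, and Theorem \ref{dense} applies in its own filtration.

\emph{Gaussian information up to the revelation time.} Let $Y=\int_0^T\beta\,dB$, where $\beta\in L^2[0,T]$ is deterministic and $s(t)^2=\int_t^T\beta^2>0$ for $t<T$. Then $B$ is a semimartingale on $[0,t]$ for all $t<T$, and hence a semimartingale to the right. It is a semimartingale on $[0,T]$ if and only if $\int_0^T|\beta(t)|/s(t)\,dt<\infty$; see \cite{CJ}. This condition fails for $\beta(t)=e^{-1/(T-t)}$. For that insider solutions are unique, but by Theorem \ref{merge} some continuous portfolio $|u|\le1$ leads to ruin with positive probability.

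\section{Appendix}

\subsection{Forward integrals}

\begin{lemma}\label{basic}
Let $f$ be a measurable process with bounded paths.
\begin{enumerate}
\item[(i)] $\|I_\varepsilon(f)\|\le2T\|Z\|\|f\|/\varepsilon$.
\item[(ii)] If $f$ has finite total variation $\Var f$, then
\[
\|I_\varepsilon(f)-I_0(f)\|\le(2\|f\|+\Var f)\osc_Z(\varepsilon).
\]
If moreover $f$ vanishes outside an interval of length $h$, then for all $\varepsilon\ge0$,
\[
\|I_\varepsilon(f)\|\le(\|f\|+\Var f)\osc_Z(h).
\]
\item[(iii)] If $W=Z^{S'}-Z^S$, then $\|I_\varepsilon(f\one_{(S,S']})-I_\varepsilon^W(f)\|\le2\|f\|\osc_Z(\varepsilon)$. If $W$ is a semimartingale and $v\in\cD$, then $I(v)^{S'}-I(v)^S$ is the It\^o integral $\int v\,dW$.
\item[(iv)] Let $v_n\in\cD$, with $\sum\|v_n\|<\infty$ a.s. and $\sum d_*(v_n)<\infty$. Then $v=\sum v_n\in\cD$ and $I(v)=\sum I(v_n)$.
\end{enumerate}
\end{lemma}

\dproof
(i) is immediate.

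For (ii), write $I_\varepsilon(f)=\int f\,dZ_\varepsilon$, where $Z_\varepsilon(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}Z(s)\,ds$. Integrate by parts, and use $\|Z_\varepsilon-Z\|\le\osc_Z(\varepsilon)$ and $\osc_{Z_\varepsilon}\le\osc_Z$.

In (iii) the two integrands differ only on $[S-\varepsilon,S]\cup[S'-\varepsilon,S']$, and there by at most $\|f\|\osc_Z(\varepsilon)/\varepsilon$. The second claim follows, because for a continuous semimartingale and a continuous adapted integrand the forward integral exists and equals the It\^o integral \cite[Propositions 1 and 6]{RV3}.

In (iv), $I_\varepsilon(v)=\sum I_\varepsilon(v_n)$ by (i). The tails of this series are small for $d$, uniformly in $\varepsilon$, and $d(I(v_n))\le d_*(v_n)$. So we may let $\varepsilon\downarrow0$ term by term.
\fproof

\begin{lemma}\label{smooth}
If $f,\ell\in\cC$ and $\ell>0$ everywhere, there is $\tilde f\in\cV$ with $\tilde f(0)=f(0)$ and $|\tilde f-f|\le\ell$.
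\end{lemma}

\dproof
The processes $f_n(t)=\min_{s\le t}(f(s)+n(t-s))$ belong to $\cV$, start at $f(0)$, and converge uniformly to $f$. Put
\[
m_n(t)=\max_{s\le t}\frac{|f_n(s)-f(s)|}{\ell(s)},\qquad\chi_n=1\wedge(2m_n-1)^+,\qquad
\tilde f=\sum_n\chi_1\cdots\chi_{n-1}(1-\chi_n)f_n .
\]
On each path $\chi_n\equiv0$ for large $n$, so the sum is finite. At each time $t$ it is a convex combination of those $f_n(t)$ for which $m_n(t)<1$.
\fproof

\subsection{Semimartingales}

The first two statements below are the theorems of Rao and of Bichteler--Dellacherie; see \cite[Chapter III]{P} or \cite{BS}. The third follows at once from the second.

\begin{theorem}\label{semi}
Let $W\in\cC$, and let $H$ range over the elementary predictable processes with $|H|\le1$.
\begin{enumerate}
\item[(i)] If $W$ is bounded and $\sup_H\EE\int_0^TH\,dW<\infty$, then $W$ is a semimartingale.
\item[(ii)] $W$ is a semimartingale if and only if the variables $\int_0^TH\,dW$ are bounded in probability.
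\item[(iii)] If for each $\eta>0$ the process $W$ agrees with some semimartingale outside an event of probability at most $\eta$, then $W$ is a semimartingale.
\end{enumerate}
\end{theorem}

\subsection{Hida distributions}

The $\mathsf S$-transform of an element of $(\mathcal S)^*$, at a Schwartz function $\varphi$, is its pairing with $\exp(\langle\omega,\varphi\rangle-\frac12|\varphi|^2_{L^2})$. It determines the element. We use the characterisation theorem of \cite{PS,KLPSW} in the following form.

\begin{theorem}\label{hida}
Let $G$ be a function on the real Schwartz space such that $z\mapsto G(z\varphi+\tilde\varphi)$ has an entire extension for all $\varphi,\tilde\varphi$. Suppose that
\[
|G(z\varphi)|\le C_1\exp\big(C_2|z|^2\nu(\varphi)^2\big),\qquad z\in\mathbb C,
\]
for a continuous norm $\nu$. Then $G$ is the $\mathsf S$-transform of an element of $(\mathcal S)^*$. Its norm in one of the Hilbert spaces defining $(\mathcal S)^*$ is at most $CC_1$, where the space and $C$ depend only on $C_2$ and $\nu$. If a sequence of such functions satisfies a common bound and converges pointwise, then the corresponding elements converge in $(\mathcal S)^*$.
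\end{theorem}

\end{document}
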